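# A short convergence proof for an inertial forward–backward algorithm with uniformly continuous gradient

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the weak convergence theorem of Kankam, Cholamjiak, and Cholamjiak for an inertial forward–backward method that minimizes a sum $f+g$ of convex functions in a real Hilbert space. As in their argument, a minimizer exists, the inertial parameters are summable, the linesearch stepsizes are bounded away from zero, and $\nabla f$ is uniformly continuous on the whole space. Our proof needs only a weaker growth condition on $\nabla f$. It rests on one inequality and a geometric series. The assumptions printed with the original theorem control $f$ and $\nabla f$ only on bounded sets. Under those assumptions, we prove that the iterates converge weakly to a minimizer if and only if they are bounded, and we construct a smooth example in the plane in which they are unbounded.

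**Keywords:** forward–backward splitting, Tseng's method, inertial technique, adaptive stepsize, weak convergence

**MSC 2020:** 65K05, 90C25, 90C30

## 1 Introduction and preliminaries

Forward–backward methods address the problem

$$\min\{F(k):=f(k)+g(k) : k\in H\}, \tag{1.1}$$

where $H$ is a real Hilbert space, $f:H\to\mathbb R$ is convex and differentiable, and $g:H\to(-\infty,+\infty]$ is proper, lower semicontinuous, and convex. Their basic step sends $k$ to $\operatorname{prox}_{\lambda g}(k-\lambda\nabla f(k))$, with $\lambda>0$, and its fixed points are the solutions of (1.1). The proximal operator is nonexpansive and satisfies

$$y=\operatorname{prox}_{\lambda g}(w)\iff w-y\in\lambda\,\partial g(y), \tag{1.2}$$

where $u\in\partial g(y)$ means that $g(y)-g(z)\le\langle u,y-z\rangle$ for all $z\in H$.

In 2000, Tseng [1] added a correction to the basic step:

$$r=\operatorname{prox}_{\lambda g}(k-\lambda\nabla f(k)),\qquad k^+=r+\lambda(\nabla f(k)-\nabla f(r)).$$

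If the operator is Lipschitz continuous with an unknown constant, $\lambda$ can be updated from the observed difference quotients; see, for example, [2]. In 2016, Bello Cruz and Nghia [3] proved weak convergence of the uncorrected method without Lipschitz continuity, by backtracking until

$$\lambda\|\nabla f(r)-\nabla f(k)\|\le\delta\|r-k\|,\qquad \delta\in(0,\tfrac12).$$

In 2023, Kankam, Cholamjiak, and Cholamjiak [4] combined an inertial step, a linesearch step, and a Tseng step with adaptive stepsize $\mu_n$. Their Theorem 2.3 asserts weak convergence when the inertial parameters are summable and the linesearch stepsizes are bounded away from zero.

The hypotheses of that theorem need some care. The printed assumptions are that $f$ is uniformly continuous on bounded sets and that $\nabla f$ is bounded on bounded sets. The proof, however, takes a minimizer as given and invokes uniform continuity of $\nabla f$ on all of $H$. It also uses $\mu_n/\mu_{n+1}\to1$. This limit holds when $\inf_n\mu_n>0$, as it does for a Lipschitz gradient, but it is not justified there when $\mu_n\to0$.

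In 2025, Wang, Liu, and Yang [5] analyzed the adaptive Tseng method, without inertia or linesearch, for variational inequalities with an operator that is uniformly continuous on $H$. They separate the cases $\lim\mu_n>0$ and $\lim\mu_n=0$. In the second case, they obtain summable errors by bounding the operator differences at the iterations where the stepsize drops [5, Lemma 4.2]. Theirs is the closest argument we know, and we borrow this bound.

In this work, we prove the theorem of [4] under a condition weaker than the uniform continuity used in its proof. We treat the Tseng step only as a perturbation. Whenever it increases the distance to a solution, its stepsize shrinks by a fixed factor, so its total effect is bounded by a geometric series. Optimality of the cluster points then comes from the linesearch step alone. We also show that the theorem is false under the printed assumptions alone, and that boundedness of the iterates is exactly what they fail to guarantee.

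Besides the facts above, we use the weak lower semicontinuity of $F$ and the following form of Opial's lemma [6,7].

**Lemma 1.1.** *Let $S\subset H$ be nonempty. Suppose that $\|k^n-z\|$ converges for each $z\in S$ and that every weak sequential cluster point of $(k^n)$ lies in $S$. Then $(k^n)$ converges weakly to a point of $S$.*

## 2 Main theorem

Let $f$ and $g$ be as in (1.1), and assume that $S:=\operatorname{argmin}F$ is nonempty. We first recall the method.

**Algorithm 2.1** ([4])**.** Fix $\sigma,\theta,\mu_1>0$, $\delta\in(0,\frac12)$, $\rho\in(0,1)$, a sequence $\theta_n\ge0$, and $k^0=k^1\in H$. For $n\ge1$, perform the following steps.

**Step 1.** Put $x^n=k^n+\theta_n(k^n-k^{n-1})$.

**Step 2.** Put $p^n=\operatorname{prox}_{\alpha_ng}(x^n-\alpha_n\nabla f(x^n))$, where $\alpha_n$ is the first of $\sigma,\sigma\theta,\sigma\theta^2,\dots$ for which

$$\alpha_n\|\nabla f(p^n)-\nabla f(x^n)\|\le\delta\|p^n-x^n\|. \tag{2.1}$$

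**Step 3.** Put $r^n=\operatorname{prox}_{\mu_ng}(p^n-\mu_n\nabla f(p^n))$.

**Step 4.** With $\Delta_n=\nabla f(p^n)-\nabla f(r^n)$, put $k^{n+1}=r^n+\mu_n\Delta_n$ and

$$\mu_{n+1}=\begin{cases}\min\{\rho\|p^n-r^n\|/\|\Delta_n\|,\ \mu_n\}&\text{if }\Delta_n\ne0,\\ \mu_n&\text{otherwise.}\end{cases} \tag{2.2}$$

**Remark 2.2.**

(1) The stepsizes $\mu_n$ are positive and nonincreasing.

(2) If $\nabla f$ is uniformly continuous on $H$, then there is $L>0$ such that

$$\|\nabla f(x)-\nabla f(y)\|\le L(1+\|x-y\|)\qquad\text{for all }x,y\in H. \tag{2.3}$$

Indeed, choose $\eta>0$ such that $\nabla f$ changes by at most $1$ over distances at most $\eta$. Then cut the segment $[x,y]$ into at most $1+\|x-y\|/\eta$ pieces of length at most $\eta$.

**Theorem 2.3.** *Let $(k^n)$ be generated by Algorithm 2.1, with $\alpha_n\ge\alpha>0$ and $\sum_n\theta_n<\infty$. Assume one of the following:*

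(a) *$\nabla f$ is uniformly continuous on $H$ or, more generally, satisfies (2.3);*

(b) *$\nabla f$ is bounded on bounded sets, and $(k^n)$ is bounded.*

*Then $(k^n)$ converges weakly to a minimizer of $f+g$.*

**Proof.** Fix $z\in S$ and put

$$J=\{n:\mu_n\|\Delta_n\|>\|p^n-r^n\|\},\qquad s_n=(1-2\delta)\|x^n-p^n\|^2+2\alpha\,(F(p^n)-F(z))\ge0.$$

Let $e_n=\mu_n\|\Delta_n\|$ for $n\in J$, and let $e_n=0$ otherwise.

*The basic inequality.* By (1.2) and the convexity of $f$,

$$\begin{aligned}g(p^n)-g(z)&\le\langle \alpha_n^{-1}(x^n-p^n)-\nabla f(x^n),\,p^n-z\rangle,\\ f(p^n)-f(z)&\le\langle\nabla f(p^n),p^n-x^n\rangle+\langle\nabla f(x^n),x^n-z\rangle.\end{aligned}$$

Adding these and using (2.1) gives $\alpha_n(F(p^n)-F(z))\le\langle x^n-p^n,p^n-z\rangle+\delta\|x^n-p^n\|^2$. Expanding $\|(x^n-p^n)+(p^n-z)\|^2$, we obtain

$$\|p^n-z\|^2+s_n\le\|x^n-z\|^2. \tag{2.4}$$

Again by (1.2), $p^n-k^{n+1}\in\mu_n(\partial g(r^n)+\nabla f(r^n))\subset\mu_n\partial F(r^n)$. Since $z$ minimizes $F$, the inner product in the identity

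$$\|k^{n+1}-z\|^2=\|p^n-z\|^2+\|k^{n+1}-r^n\|^2-\|p^n-r^n\|^2-2\langle p^n-k^{n+1},r^n-z\rangle$$

is nonnegative. As $k^{n+1}-r^n=\mu_n\Delta_n$, the right-hand side is at most $\|p^n-z\|^2+e_n^2$. Hence

$$\|k^{n+1}-z\|^2+s_n\le\|x^n-z\|^2+e_n^2. \tag{2.5}$$

*The errors are summable.* For $n\in J$, rule (2.2) gives $\mu_{n+1}<\rho\mu_n$. Since $(\mu_n)$ is nonincreasing,

$$\sum_{n\in J}\mu_n\le\mu_1(1+\rho+\rho^2+\cdots)<\infty.$$

To obtain $\sum_ne_n<\infty$, it therefore suffices to bound $\Delta_n$ on $J$.

Under (a), each $n\in J$ satisfies $\|\Delta_n\|\le L+L\mu_n\|\Delta_n\|$. All but finitely many $n\in J$ have $L\mu_n\le\frac12$, and for these $\|\Delta_n\|\le2L$.

Under (b), $(x^n)$ is bounded, and so is $(p^n)$ by (2.4). Nonexpansiveness gives $\|r^n-z\|\le\|p^n-z\|+\mu_1\|\nabla f(p^n)-\nabla f(z)\|$. Thus $(r^n)$ is bounded, and so is $(\Delta_n)$.

*Convergence.* Put $d_n=\|k^n-z\|$. By (2.5),

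$$d_{n+1}\le\|x^n-z\|+e_n\le d_n+\theta_n(d_n+d_{n-1})+e_n.$$

So $D_n=\max\{1,d_0,\dots,d_n\}$ satisfies $D_{n+1}\le(1+2\theta_n+e_n)D_n$, and $D:=\sup_nD_n$ is finite. It follows that $d_n+\sum_{j\ge n}(2D\theta_j+e_j)$ is nonincreasing, so $(d_n)$ converges.

Since $\|x^n-k^n\|\le2D\theta_n\to0$, the sequence $\|x^n-z\|$ has the same limit as $(d_n)$, and (2.5) forces $s_n\to0$. Thus $p^n-k^n\to0$ and $F(p^n)\to\min F$. By weak lower semicontinuity, every weak sequential cluster point of $(k^n)$ lies in $S$. As $z\in S$ was arbitrary, Lemma 1.1 applies. □

**Remark 2.4.**

(1) Case (a) is the theorem of [4] with the hypothesis used in its proof. Weakly convergent sequences are bounded, so case (b) gives a necessary and sufficient condition for convergence under the printed hypotheses.

(2) If $\mu_n/\mu_{n+1}\to1$, as is used in [4], then $J$ is finite. The proof then needs neither (a) nor (b).

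(3) Inequality (2.4) is due to Bello Cruz and Nghia [3, Proposition 4.1], and the estimate after it is Tseng's [1]. Both also appear in [4]. The bound on $\Delta_n$ under (a) follows [5, Lemma 4.2]. The product bound for $D_n$ is a variant of [8, Lemma 5], and the convergence of $(d_n)$ is the usual quasi-Fejér argument [7].

(4) The simplification comes from the set $J$ and from using the objective gap in $s_n$. In contrast with [4], the proof does not need $\mu_n/\mu_{n+1}\to1$, $p^n-r^n\to0$, $\Delta_n\to0$, or the weak–strong closedness of the graph of $\partial F$. In contrast with [5], it makes no case distinction on $\lim\mu_n$.

## 3 A counterexample

We now show that boundedness of $(k^n)$ cannot be omitted from case (b). The proof of Theorem 2.3 does not depend on this section.

**Proposition 3.1.** *Fix any parameters $\sigma,\theta,\mu_1,\delta,\rho$, and $(\theta_n)$ as in Algorithm 2.1. Let $H=\mathbb R^2$, $g(a,b)=b^2/(2\sigma)$, and $k^0=k^1=(-4,4)$. There is a convex $C^\infty$ function $f$ such that $0$ minimizes $f+g$, $\alpha_n=\sigma$ for all $n$, and $\|k^n\|\to\infty$.*

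Here both $f$ and $\nabla f$ are bounded and Lipschitz continuous on bounded sets. For summable $(\theta_n)$, all the printed assumptions of [4] therefore hold. The idea is to make $f$ very steep at $r^n$ without changing its gradient at the points tested by the linesearch.

**Proof.** Let $\varphi(s)=\int_0^se^{-1/\tau}\,d\tau$ for $s>0$, and let $\varphi(s)=0$ for $s\le0$. This function is convex and $C^\infty$, with $0<\varphi'<1$ on $(0,\infty)$. Put $u_n=((-1)^n,1)$, and note that

$$\operatorname{prox}_{\lambda g}(a,b)=\Big(a,\frac{\sigma b}{\sigma+\lambda}\Big).$$

We construct the function and the iterates together, starting from $f_0=0$. At stage $n$, compute $x^n,p^n,r^n$ by Steps 1–3, with $f_{n-1}$ in place of $f$ and with $\alpha_n=\sigma$. Define

$$h_n(y)=\varphi(\langle u_{n+1},p^n-y\rangle),\qquad C_n=\{y:\langle u_{n+1},y\rangle\ge\langle u_{n+1},p^n\rangle\}.$$

Both $h_n$ and $\nabla h_n$ vanish on the half-plane $C_n$, which contains $p^n$. Then choose $M_n>0$, put $f_n=f_{n-1}+M_nh_n$, and compute $k^{n+1}$ and $\mu_{n+1}$ by Step 4 with $f_n$. Each $\nabla f_n$ is bounded on $\mathbb R^2$.

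We claim that the weights can be chosen so that, for every $n\ge1$:

(i) $\|k^n\|\ge n$ and $\sigma\|\nabla f_{n-1}(p^n)-\nabla f_{n-1}(x^n)\|\le\delta\|p^n-x^n\|$;

(ii) $C_n$ contains $x^n$, all $x^j,p^j,r^j$ with $j<n$, and the ball of radius $n$ about $0$;

(iii) $r^n\notin C_n$.

For $n=1$, we have $x^1=(-4,4)$, $p^1=(-4,2)$, $r^1=(-4,2\sigma/(\sigma+\mu_1))$, and $C_1=\{(a,b):a+b\ge-2\}$. So (i)–(iii) hold.

Suppose that they hold at stage $n$. By (iii), for each $T>0$ there is $M_n>0$ such that

$$(1+\theta_{n+1})\,\mu_nM_n\nabla h_n(r^n)=-Tu_{n+1}.$$

We show that every sufficiently large $T$ works. Below, $O(1)$ denotes a quantity bounded independently of $T$. Write $\varepsilon=(-1)^{n+1}$, so that $u_{n+1}=(\varepsilon,1)$ and $u_{n+2}=(-\varepsilon,1)$. Steps 4 and 1 give

$$k^{n+1}=\frac{T}{1+\theta_{n+1}}\,(\varepsilon,1)+O(1),\qquad x^{n+1}=T(\varepsilon,1)+O(1).$$

For large $T$, we thus have $x^{n+1}\in C_n$. On $C_n$, the gradient $\nabla f_n$ equals $\nabla f_{n-1}$, which is bounded independently of $T$. Hence

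$$p^{n+1}=T(\varepsilon,\tfrac12)+O(1),$$

so $p^{n+1}\in C_n$ for large $T$ as well. The stepsize $\mu_{n+1}$ may depend on $T$, but it lies in $(0,\mu_1]$. Therefore

$$r^{n+1}=T(\varepsilon,c)+O(1),\qquad c=\frac{\sigma}{2(\sigma+\mu_{n+1})}\ge\frac{\sigma}{2(\sigma+\mu_1)}>0.$$

We now check the three properties at stage $n+1$ for large $T$. Property (i) holds because $\|k^{n+1}\|\to\infty$ as $T\to\infty$, the gradient difference is $O(1)$, and $\|p^{n+1}-x^{n+1}\|=T/2+O(1)$. Property (ii) holds because

$$\langle u_{n+2},p^{n+1}\rangle=-T/2+O(1),\qquad\langle u_{n+2},x^{n+1}\rangle=O(1),$$

while the earlier points and the ball do not depend on $T$. For (iii), relation (1.2) gives

$$\langle u_{n+2},p^{n+1}-r^{n+1}\rangle=\mu_{n+1}\langle u_{n+2},\nabla f_{n-1}(p^{n+1})+\nabla g(r^{n+1})\rangle=\mu_{n+1}\Big(\frac{cT}{\sigma}+O(1)\Big)>0.$$

This proves the claim.

Finally, put $f=\sum_{n\ge1}M_nh_n$. By (ii), only finitely many terms are nonzero on any bounded set, and $f(0)=0$. So $f$ is convex, nonnegative, and $C^\infty$, and $0$ minimizes $f+g$. Also by (ii), $\nabla f=\nabla f_n=\nabla f_{n-1}$ at $x^n$ and $p^n$, and $\nabla f=\nabla f_n$ at $r^n$. By (i), the linesearch for $f$ accepts its first trial $\sigma$ at every $x^n$. The constructed sequences are therefore those generated by Algorithm 2.1 for $f$, and $\|k^n\|\ge n$. □

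## 4 Conclusion

The adaptive Tseng step in the method of [4] can move an iterate away from a solution only at iterations along which its stepsize decays geometrically. This gives a short proof of weak convergence when $\nabla f$ is uniformly continuous on $H$, or merely satisfies (2.3), provided that a minimizer exists, $\sum_n\theta_n<\infty$, and $\inf_n\alpha_n>0$. If the condition on $\nabla f$ is relaxed to boundedness on bounded sets, then exactly the bounded runs converge weakly, and unbounded runs occur even for smooth functions on the plane.
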